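# Minimax Kolmogorov–Smirnov error for unbiased resampling of an ordered stream of particles

Claude

*Autonomous unpublished manuscript*

**Summary.** Fearnhead and Liu (2007) showed that one step of stratified optimal resampling, down to $M$ particles, has Kolmogorov–Smirnov error at most a threshold $\alpha\le 1/M$. We show that one extra particle halves this bound, and that for $M\ge2$ the minimax error of an unbiased step with $M$ particles and unchanged total weight is $1/(2M-2)$. Our main results concern the error accumulated over arbitrarily many steps, when particles arrive in order and the ratios of their exact weights do not change after arrival. Repeated stratified optimal resampling can then have worst-case error tending to 1. We construct algorithms, unbiased at every step, whose accumulated error is below the earlier bound for a single step when $M$ is large. With $M+o(M)$ particles it is at most $\alpha/\log 4$, where $\alpha$ is computed from the current exact weights. With $M$ particles it is at most $\{\log 2+o(1)\}/M$. Both constants are best possible. We deduce error bounds, uniform over time and data, for changepoint models with geometric segment lengths and finitely many parameter values.

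*Keywords*: Changepoints; Discrepancy; Minimax error; Particle filtering; Pivotal sampling; Stratified sampling

## 1. Introduction

On-line inference for a changepoint model requires the posterior distribution of the most recent changepoint. Each observation adds a support point, or particle, at the right-hand end of this distribution. A filter with bounded cost must therefore keep discarding particles. It is desirable to do so without bias, and with little change to the distribution function.

For this purpose Fearnhead and Liu (2007) introduced stratified optimal resampling (SOR). Given ordered particles with normalized weights $w_1,\dots,w_N$ and a budget $M<N$, SOR solves $\sum_i\min(1,w_i/\alpha)=M$, retains the weights that are at least $\alpha$, and samples the others systematically. Their theorem 1 states that the Kolmogorov–Smirnov error is at most $\alpha$ in every realization. It also states that the largest possible error is no greater than for the algorithms of Fearnhead and Clifford (2003) and Liu *et al.* (1998). This leaves two questions:

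(a) how small the error can be over all unbiased algorithms, and

(b) whether such a bound can survive repeated resampling, under which, as they observed, errors can accumulate.

Later work has mainly treated a single step. Cohen *et al.* (2011) obtained the same bound $\alpha$ for partial sums from variance-optimal samples. Li *et al.* (2022) proved that ordered stratified resampling minimizes variance and expected squared energy distance among schemes with independent, equally weighted draws. Barnes *et al.* (2024) found the best unbiased schemes for permutation-invariant or additively separable convex divergences. Best approximations in Kolmogorov–Smirnov distance are known if bias is allowed (Xu and Berger, 2017; Cohen *et al.*, 2018; Gerber *et al.*, 2019). For repeated steps, the randomized quantile sketches of Agarwal *et al.* (2013) and Karnin *et al.* (2016) allow any order of arrival, with guarantees that hold with high probability. Yang *et al.* (2026) reduce the cost of changepoint inference by merging parameter posteriors deterministically.

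In this paper we answer question (a) in the minimax sense. We answer question (b), with asymptotically sharp constants, when the ratios of the exact weights of existing particles stay fixed. In that setting the total error of any number of unbiased steps can be held below $0.722\alpha$ with $M+o(M)$ particles. With $M$ particles it can be held below $0.694/M$ for large $M$.

The two constants come from deterministic problems about keeping points evenly spaced. One is the problem of de Bruijn and Erdős (1949), and the other is on-line checkpointing (Bringmann *et al.*, 2013; Bar-On *et al.*, 2018). Our lower bounds for repeated resampling adapt those results. Our main contribution is that they can be attained although every step is unbiased, with both the error and the number of particles bounded almost surely.

Section 2 sets out the problem, and Section 3 gives the algorithms and theorems. Section 4 contains two examples concerning SOR, and Section 5 applies the results to changepoint filters. A discussion follows, and the longer proofs are in the appendices.

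## 2. Models and notation

It is convenient to use unnormalized weights. Let $x=(x_1,\dots,x_N)$ be the positive weights of ordered particles, with total $X$. Define

$$\Phi_x(a)=\sum_{i}\min(1,x_i/a),\qquad a>0 .$$

For $M<N$ let $\tau$ be the unique solution of $\Phi_x(\tau)=M$, so that $\Phi_x(a)\le M$ if and only if $a\ge\tau$. The SOR threshold is $\alpha(M)=\tau/X$. We put $\alpha(M)=0$ if $M\ge N$. Since $\Phi_x(a)\le X/a$, and $\Phi_x(a/\lambda)\le\lambda\,\Phi_x(a)$ for $\lambda\ge1$,

$$\alpha(M)\le 1/M,\qquad \alpha(M')\le \alpha(M)\,M/M'\quad\text{for }M'\ge M. \tag{1}$$

A *resampling step* replaces a vector of weights by a random non-negative vector with the same total, whose conditional expectation given the past is the vector that it replaces. A finite succession of steps is again a step. A weight that has become 0 stays 0, so its particle can be discarded.

For a vector of weights $W$ we write $\|W\|_0$ for the number of positive entries, and

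$$\Delta(W,x)=\max_i\Big|\sum_{j\le i}(W_j-x_j)\Big| .$$

The Kolmogorov–Smirnov distance is $\mathrm{KSD}=\Delta(W,x)/X$. Its essential supremum is the criterion mKSD of Fearnhead and Liu (2007). We often use two consequences of $\Delta(W,x)\le e$. First, $|W_i-x_i|\le2e$ for all $i$. Second, a run of consecutive discarded particles has exact weight at most $2e$.

A *stream* is a sequence $x_1,x_2,\dots$ of positive numbers. The exact weights at time $t$ are $(x_1,\dots,x_t)$. At time $t$ an *on-line algorithm* appends $x_t$ to its current weights and performs a resampling step, giving a vector $W_t$. The step may depend on $x_1,\dots,x_t$ and on earlier random choices. The algorithm *keeps at most $M$ particles* if $\|W_t\|_0\le M$ almost surely for all $t$.

The quantities $X_t$, $\tau_t$, $\alpha_t(M)$, $\mathrm{KSD}_t$ and $\mathrm{mKSD}_t$ all refer to the exact weights at time $t$. Thus $\mathrm{mKSD}_t$ measures the error from all steps so far. By comparison, $\alpha_t(M)$ is the bound for one SOR step applied to the exact weights. The sequence $\tau_t$, $t>M$, is non-decreasing.

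A stream describes a filter in which each observation multiplies all existing weights by a common factor. Some restriction on the factors is necessary. If a particle is discarded with positive probability, then arbitrary factors can move nearly all the exact mass onto it, and no bound on mKSD below $\tfrac12$ is possible.

## 3. Resampling algorithms

### 3.1. A single step

Under SOR the error in each partial sum ranges over an interval of length at most $\alpha$, but this interval need not be centred at 0. We centre it by rounding to a randomly shifted lattice, as in subtractive dithering (Roberts, 1962). A correction at each end keeps the weights non-negative and unbiased. We call the result centred stratified resampling (CSR).

*CSR step 1*: solve $\Phi_x(\tau)=M$ and retain all weights $x_i\ge\tau$. If there are $A$ of these, the others have total $m\tau$, where $m=M-A\ge1$.

*CSR step 2*: draw $U$ uniformly on $(0,1)$. For $0\le z\le m$ put

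$$\phi(z)=\begin{cases}\sqrt{2z}-1,& z\le \frac12,\\ z-\frac12,&\frac12\le z\le m-\frac12,\\ m-\sqrt{2(m-z)},& z\ge m-\frac12.\end{cases}$$

Let $T(z)$ be the point of $U+\mathbb Z$ in $[\phi(z),\phi(z)+1)$, and let $Q(z)$ be the point of $[0,m]$ nearest to $T(z)$.

*CSR step 3*: let $0=\tau z_0<\tau z_1<\cdots$ be the partial sums, in order, of the weights below $\tau$. Give the $j$th of these particles the weight $\tau\{Q(z_j)-Q(z_{j-1})\}$.

**Theorem 1.** Let $x$ consist of $N>M$ positive weights, and put $\eta=\max_i x_i/X$.

(a) CSR is a resampling step with $\|W\|_0\le M+1$ and $\mathrm{mKSD}\le\alpha(M)/2$.

(b) Every resampling step with $E\|W\|_0\le M$ has $\mathrm{mKSD}\ge\alpha(M)/4$. If $M\ge2$, it also has $\mathrm{mKSD}\ge(1-M\eta)/(2M-2)$.

Consequently, for $M\ge2$, the smallest mKSD that can be guaranteed for all weight vectors with $M$ particles is $1/(2M-2)$. The corresponding value for SOR is $1/M$.

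The proof is in Appendix A. This theorem makes no assumption about how the weights evolve.

### 3.2. Repeated steps

#### 3.2.1. *Controlling the number of particles*

We begin with a simple algorithm, which is also a component of the later ones. It uses the pivotal method of Deville and Tillé (1998), applied from left to right as in Cohen *et al.* (2011).

Given a threshold $g$, call a weight *fractional* if it lies in $(0,g)$. A *sweep* repeats the following until at most one fractional weight remains. Take the two leftmost fractional weights $u$ and $v$, and put $b=\min(g,u+v)$ and $b'=u+v-b$. Replace $(u,v)$ by $(b,b')$ with probability $(u-b')/(b-b')$, and by $(b',b)$ otherwise. Each such pivot is a resampling step and reduces the number of fractional weights.

Doubling resampling (DR) only appends particles while $t\le M$. For $t>M$ it proceeds as follows.

*DR step 1*: append $x_t$, and let $g_t$ be the smallest number $2^k$, $k\in\mathbb Z$, that is at least $\tau_t$.

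*DR step 2*: sweep with threshold $g_t$.

**Theorem 2.** For every $M\ge1$ and every stream, DR keeps at most $M$ particles and satisfies $\mathrm{mKSD}_t\le4\,\alpha_t(M)$ for all $t$.

The proof is in Appendix B. By theorem 1(b), DR is at all times within a factor of 16 of the best single step that could be applied to the exact weights.

#### 3.2.2. *Controlling the accumulated error*

The factor 4 can be reduced to a number below 1, and the limit of this reduction can be identified. Logarithms are natural, so $1/\log4=0.7213\ldots$.

**Theorem 3.**

(a) For every $\varepsilon>0$ and all $M\ge M_0(\varepsilon)$, there is an on-line algorithm that keeps at most $(1+\varepsilon)M$ particles and satisfies

$$\mathrm{mKSD}_t\le \frac{\alpha_t(M)}{\log 4}$$

for every stream and every $t$.

(b) For every $\kappa<1/\log4$ there is an $\varepsilon>0$ such that, for all large $M$, no on-line algorithm that keeps at most $(1+\varepsilon)M$ particles satisfies $\mathrm{mKSD}_t\le\kappa\,\alpha_t(M)$ for every stream and every $t$.

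The proof is in Appendices C and D. The algorithm holds the partial sums on lattices, whose spacing $g$ is doubled from time to time by merging neighbouring lattice points at their midpoint. A fair coin decides which neighbours are paired. This is a centred form of the random halving used in quantile sketches (Agarwal *et al.*, 2013), and its errors add up to about $g/2$. Different groups of particles double at staggered times, which produces the constant $1/\log4$. The coins of different groups are coupled so that the number of particles is controlled in every realization.

If we want a bound in terms of $M$ alone, a different schedule of doublings gives a smaller constant.

**Theorem 4.** Let $R(M)$ be the infimum, over on-line algorithms that keep at most $M$ particles, of the supremum of $\mathrm{mKSD}_t$ over all streams and all $t$. Then

$$\lim_{M\to\infty}M\,R(M)=\log2 .$$

The proof is in Appendix E. The lower bounds in theorems 3 and 4 use only the fact that discarded particles do not return. Allowing bias would therefore improve neither constant.

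## 4. Examples

Our first example shows that the bound $\alpha$ does not survive repeated use of SOR, however many particles are removed at each step.

**Proposition 1.** Fix $N>M$. Take the stream $x_i=1$, and apply SOR whenever the number of particles reaches $N$. As $t\to\infty$ through the resampling times, $\alpha_t(M)=1/M$, but

$$\mathrm{mKSD}_t\to1,\qquad \liminf_t E(\mathrm{KSD}_t^2)\ge\frac1{4M}.$$

*Proof.* Put $r=N-M$. After resampling at time $t$ there are $M$ particles of weight $t/M$. At time $t+r$ each is lost with probability $r/(t+r)$. These particles come first in the ordering, so systematic sampling retains $Mt/(t+r)$ of them, rounded up or down. If $t>Mr$, at most one is lost, and with positive probability none is.

Hence, for resampling times $t>s>Mr$, all $M$ particles present at time $s$ survive to time $t$ with positive probability. This gives $\mathrm{mKSD}_t\ge1-s/t$, and the first claim follows.

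A given one of these particles survives to time $t$ with probability $q=s/t$. A given pair survives with probability $q_2=s(s-r)/\{t(t-r)\}$. The number $Y$ of survivors thus has variance $Mq(1-q)+M(M-1)(q_2-q^2)$, which tends to $M/4$ if $t\to\infty$ and $s/t\to\frac12$. Finally, $\mathrm{KSD}_t\ge|Y/M-q|$. ∎

For $N=M+1$ this process is reservoir sampling (Vitter, 1985). On the same stream DR has error at most $4/M$ almost surely, so the gain over SOR is in the rate as well as the constant.

Our second example concerns part (a) of theorem 1 of Fearnhead and Liu (2007), according to which $\mathrm{mKSD}\le\alpha$ forces every particle heavier than $\alpha$ to be retained. For general resampling steps, retention is guaranteed above $2\alpha$ but not above $\alpha$. Take $x=(\frac15,\frac35,\frac15)$ and $M=2$, so that $\alpha=\frac25$. Return $(\frac12,0,\frac12)$ with probability $\frac25$, and $(0,1,0)$ otherwise. This step can discard the heavy particle, yet its mKSD is $\frac3{10}$.

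## 5. Changepoint filtering

Consider a multiple changepoint model with geometric segment lengths, so that a change occurs at each time with probability $h\in(0,1)$. Each segment independently draws a parameter $\theta$ from a prior $p(\theta)$ with $K$ support points. Given $\theta$ and the earlier data, $y_t$ has a positive density $f_{t,\theta}(y_t)$ that does not depend on where the segment began.

Let $C_t$ be the most recent changepoint before $t$, and let $\gamma_t(j,\theta)$ be the joint density of $C_t=j$, the current parameter $\theta$ and $y_{1:t}$. Then

$$\gamma_{t+1}(j,\theta)=f_{t+1,\theta}(y_{t+1})\times\begin{cases}(1-h)\,\gamma_t(j,\theta),&j<t,\\[2pt] h\,p(\theta)\sum_{i,\theta'}\gamma_t(i,\theta'),&j=t.\end{cases} \tag{2}$$

**Corollary 1.** In this model, resample the weights $\gamma_t(\cdot,\theta)$ separately for each $\theta$, keeping at most $M$ particles for each. With DR the resulting estimate of $\Pr(C_t\mid y_{1:t})$ is unbiased. Its Kolmogorov–Smirnov error is almost surely at most $4/M$, for every data sequence and all $t$. With the algorithms of theorem 4 the bound is $\{\log2+o(1)\}/M$, where the $o(1)$ term depends only on $M$.

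*Proof.* Divide $\gamma_t(j,\theta)$ by $(1-h)^{t-1}\prod_{s\le t}f_{s,\theta}(y_s)$. By equation (2) the result does not depend on $t$. It therefore defines a stream for each $\theta$, to which we apply the algorithm. New weights depend only on totals, which resampling preserves. Hence the streams and the probabilities $\Pr(\theta\mid y_{1:t})$ are computed exactly. The error in the distribution function of $C_t$ is the average, under these probabilities, of the errors for the $K$ streams. Now use expression (1) and theorems 2 and 4. ∎

The bounds also tolerate unequal reweighting, provided that the stream itself is known exactly. Suppose that the target probabilities at time $t$ are $x_j\rho_t(j)/X_t$ with $\rho_t(j)>0$, and put

$$V_t=\max_j\rho_t(j)+\sum_{j<t}|\rho_t(j+1)-\rho_t(j)| .$$

The estimates $W_{t,j}\,\rho_t(j)/X_t$ are unbiased. By summation by parts, their partial sums have error at most $V_t\,\mathrm{mKSD}_t$. Only the variation at the current time enters this bound.

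## 6. Discussion

We have found the minimax error with $M$ particles for a single step, $1/(2M-2)$, and asymptotically for any number of steps on a stream, $(\log2)/M$. Working on line thus costs an asymptotic factor of $\log4$. The improvement over SOR has a price: our algorithms need not minimize the sum of the variances of the weights at each step, as SOR does.

CSR and DR are simple to implement. The algorithms behind theorems 3 and 4 were designed to identify the constants, and we make no claim about their performance for moderate $M$. Our bounds on accumulated error do not cover multiple changepoint models with continuous segment parameters, where earlier errors also affect the weights of new particles. Theorem 1 still applies to each step in those models.

## Appendix A: Proof of theorem 1

For part (a), note that $\phi$, $T$ and $Q$ are non-decreasing, and that $T(z)$ is uniform on $[\phi(z),\phi(z)+1)$.

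If $\frac12\le z\le m-\frac12$, then $Q(z)-z$ is uniform on $[-\frac12,\frac12)$. If $z\le\frac12$, then $Q(z)=\max\{0,T(z)\}$, so

$$E\,Q(z)=\int_0^{\sqrt{2z}}u\,du=z,\qquad z-\tfrac12\le0\le Q(z)\le\sqrt{2z}\le z+\tfrac12 .$$

The case $z\ge m-\frac12$ is symmetric. Thus $E\,Q(z)=z$ and $|Q(z)-z|\le\frac12$ for all $z$, with $Q(0)=0$ and $Q(m)=m$. It follows that CSR is a resampling step with $\Delta\le\tau/2$.

The values of $Q$ lie among the $m+2$ points $0,U,\dots,U+m-1,m$. At most $m+1$ of its increments are therefore positive, and $\|W\|_0\le A+m+1=M+1$.

For part (b) take $X=1$, and write $\delta=\mathrm{mKSD}$ and $\pi_i=\Pr(W_i>0)$. We have $\delta>0$ because $M<N$. Since $W_i\le x_i+2\delta$, unbiasedness gives

$$\pi_i\ge x_i/(x_i+2\delta). \tag{3}$$

Also $\pi_i=1$ if $x_i>2\delta$. Hence $\pi_i\ge\min\{1,x_i/(4\delta)\}$ for every $i$. Summing gives $\Phi_x(4\delta)\le M$, so $4\delta\ge\alpha(M)$.

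Now let $M\ge2$ and $F_i=\sum_{j\le i}x_j$. If no $F_i$ satisfies $\delta<F_i<1-\delta$, then $\eta\ge1-2\delta$, which implies the second bound. Otherwise let $F_a$ and $F_b$ be the first and last that do. Almost surely some particle with $i\le a$ survives, and so does some particle with $i>b$. Inequality (3) gives

$$M\ge2+\frac{F_b-F_a}{\eta+2\delta}\ge2+\frac{1-2\delta-2\eta}{\eta+2\delta},$$

which rearranges to $2\delta(M-1)\ge1-M\eta$.

For the last assertion, CSR with $M-1$ in place of $M$ guarantees $1/(2M-2)$ by expression (1). Equal weights with $N\to\infty$ show that no smaller value can be guaranteed. For the same weights SOR gives the first particle weight $1/M$ with positive probability, so its mKSD lies between $1/M-1/N$ and its general bound $1/M$. ∎

## Appendix B: Proof of theorem 2

**Lemma 1.** Suppose that a list of weights, to which further weights may be appended, is swept repeatedly with one threshold $g$. Let $v$ be the weights supplied so far, and $V$ the weights after a sweep. Then

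$$\Delta(V,v)\le g,\qquad \Phi_V(a)=\Phi_v(a)\ \text{ for }a\ge g,\qquad \|V\|_0=\lceil\Phi_v(g)\rceil .$$

*Proof.* The $i$th partial sum changes only at a pivot between one of the first $i$ particles and a later one. At the first such pivot, exactly one of the first $i$ weights is fractional. The others never change again, and this one stays in $[0,g]$. This proves the first claim. The second holds because a pivot preserves the sum of two weights and keeps both in $[0,g]$. The third follows because at most one fractional weight remains. ∎

The thresholds of DR are non-decreasing. Applying lemma 1 to each threshold in turn gives $\Phi_{W_t}(a)=\Phi_x(a)$ for $a\ge g_t$, where $x=(x_1,\dots,x_t)$. Hence $\|W_t\|_0=\lceil\Phi_x(g_t)\rceil\le M$. The same identity allows the next threshold to be computed from the retained weights and the new particle.

Each distinct threshold $g$ contributes at most $g$ to the error, and the thresholds are powers of 2. Thus $\Delta(W_t,x)\le2g_t\le4\tau_t$. ∎

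## Appendix C: Nested resampling of a fixed set of particles

### C.1. Coarsening one group

Take positive weights $v$ with total $m$, and a number $g_0>0$. We act on the partial sums $0,v_1,v_1+v_2,\dots,m$ by non-decreasing maps that fix 0 and $m$, and recover weights $V$ as differences.

At each stage there is a spacing $g$ and a possibly empty row of adjacent *cells*, which are intervals of length $g$ in $[0,m]$. Each partial sum is either the midpoint of a cell or *frozen*. Frozen values lie outside the interior of the union of the cells, and never move again.

*Start.* The cells are $[(j-1)g_0,jg_0]$ for $1\le j\le\lfloor m/g_0\rfloor$, and 0 and $m$ are frozen. These two values and the midpoints form a grid with gaps at most $3g_0/2$. Draw one uniform variable $U$ on $(0,1)$. A partial sum $s$ between adjacent grid points $z<z'$ moves to $z'$ if $U<(s-z)/(z'-z)$, and to $z$ otherwise. This is a resampling step, and it changes each weight by at most $3g_0$.

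*Doubling with sign $\sigma=\pm1$.* Move the midpoint of the $j$th cell by $\sigma(-1)^jg/2$. Each midpoint goes to an end of its own cell, so order is preserved. The destinations are alternate cell ends, $2g$ apart. Those in the interior of the union of the cells become the midpoints of new cells of length $2g$, which are adjacent and lie within that union. The other destinations, at most two, are frozen.

A doubling from spacing $g$ changes $V$ by $\sigma d$, where $d$ is determined by the past and $|d_i|\le g$. It is therefore a resampling step whenever $\sigma$ is conditionally a fair sign.

**Lemma 2.** After the start and $k$ doublings, with any signs, the spacing is $g=2^kg_0$ and

$$\Delta(V,v)\le g/2+g_0,\qquad \|V\|_0\le\Phi_V(g)+4(k+1).$$

*Proof.* A partial sum has moved by at most $3g_0/2+(g-g_0)/2$. There are at most $2(k+1)$ frozen values. Each is the upper end of at most one positive increment and the lower end of at most one. Every other positive increment joins two midpoints, and so is at least $g$. ∎

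### C.2. Combining groups

Write $c=1/\log4$.

**Lemma 3.** Let $P=1/\varepsilon$ and $D$ be positive integers. There is a constant $C=C(\varepsilon,D)$ with the following property. Given $n$ positive weights $v$ and $T>0$, we can attach finitely many resampling steps to points of $[T,2^DT]$ so that, for every $\tau$ in this interval, the weights $V$ after the steps attached to $[T,\tau]$ almost surely satisfy

$$\Delta(V,v)\le(c+3\varepsilon)\tau,\qquad \|V\|_0\le\Phi_v(\tau)+Cn^{3/4}.$$

*Proof.* We twice use a standard balancing rule. Suppose that we have at most $B$ finite families of vectors, each family having mean 0 and each vector having Euclidean norm at most $H$. Choose one vector from each family in turn, with non-positive inner product with the sum of those already chosen. The final sum then has norm at most $H\sqrt B$.

Put $B=\lceil\sqrt n\rceil$. Divide the particles into at most $B$ consecutive groups, each of size at most $B$. Write $\Phi_b$ for the contribution of group $b$ to $\Phi_v$.

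*Choice of spacings.* Let

$$\beta=\frac1P\sum_{r=1}^P2^{r/P}\le\int_0^12^u\,du+\frac1P=2c+\varepsilon .$$

For each *phase* $p\in\{0,\dots,P-1\}$, let $g_p(\tau)$ be the largest number $2^{k+p/P}$, $k\in\mathbb Z$, that is at most $\beta\tau$. As $p$ varies, $\beta\tau/g_p(\tau)$ takes one value in each interval $[2^{(r-1)/P},2^{r/P})$, $1\le r\le P$. The average of $1/g_p(\tau)$ is therefore at most $1/\tau$. As $u\mapsto\min(1,u)$ is concave and non-decreasing,

$$\frac1P\sum_p\Phi_b\{g_p(\tau)\}\le\Phi_b(\tau).$$

The vector $(g_p(\tau))_p$ takes at most $PD+1$ values on $[T,2^DT]$. For each $b$ and $p$, form a vector indexed by these values, whose entries are $\Phi_b\{g_p(\tau)\}$ minus its average over phases. The entries are at most $B$ in absolute value. The balancing rule gives phases $p(b)$ such that, throughout the interval,

$$\sum_b\Phi_b\{g_{p(b)}(\tau)\}\le\Phi_v(\tau)+(PD+1)^{1/2}B^{3/2}. \tag{4}$$

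Put $L=\lceil\log_2(n/\varepsilon)\rceil$. At $\tau=T$, start each group of phase $p$ with $g_0=2^{-L}g_p(T)$ and double it $L$ times. Double it again whenever $g_p(\tau)$ doubles. Group totals are preserved, so errors in different groups do not add. Lemma 2 gives

$$\Delta(V,v)\le(\tfrac12+\varepsilon)\beta\tau\le(c+3\varepsilon)\tau .$$

*Choice of signs.* All groups of a phase $p$ double together. For each of the $D+1$ values $g$ taken by $g_p(\tau)$, define

$$Z_p(g)=\sum(V_i-v_i),$$

where the sum is over the particles of phase $p$ with $v_i\le g$.

At a doubling from spacing $g'$, group $b$ changes the vector $Z_p$ by $\sigma_b$ times a known vector of norm at most $(D+1)^{1/2}Bg'$. Choose the signs by the balancing rule, and then multiply them all by one new fair sign. The doubling is now a resampling step, and it changes each $Z_p(g)$ by at most $(D+1)^{1/2}B^{3/2}g'$.

The spacings that precede $g$ have sum less than $g$. Hence, while the spacing is $g=g_p(\tau)$,

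$$|Z_p(g)|\le3ng_0+(D+1)^{1/2}B^{3/2}g\le\{3+(D+1)^{1/2}B^{3/2}\}\,g. \tag{5}$$

*Number of particles.* Bound $\min(1,V_i/g)$ by 1 when $v_i>g$, and by $V_i/g$ otherwise. The contribution of phase $p$ to $\Phi_V(g)$ then exceeds its contribution to $\Phi_v(g)$ by at most $Z_p(g)/g$. Lemma 2 and inequalities (4) and (5) give

$$\|V\|_0\le\Phi_v(\tau)+(PD+1)^{1/2}B^{3/2}+P\{3+(D+1)^{1/2}B^{3/2}\}+4B(L+D+1).$$

The last three terms together are at most $Cn^{3/4}$. ∎

## Appendix D: Proof of theorem 3

### D.1. The algorithm

Let $\varepsilon=2^{-J}$ with $J\ge4$, so that $c+4\varepsilon<1$, and put $D=2J/\varepsilon$. We first construct, for large $M$, an algorithm with

$$\Delta(W_t,x)\le(c+4\varepsilon)\tau_t,\qquad\|W_t\|_0\le(1+7\varepsilon)M\qquad(t>M). \tag{6}$$

*Clock.* No resampling takes place before time $M+1$. Scale the weights so that $\tau_{M+1}=1$, set a clock to $\tau=1$, and feed in the first $M+1$ particles one at a time. At each later time $t$, raise the clock continuously from $\tau_{t-1}$ to $\tau_t$ and then feed in $x_t$. The exact weights fed in so far always satisfy

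$$\Phi_x(\tau)\le M. \tag{7}$$

*Batches.* While $2^k\le\tau<2^{k+1}$, new particles enter a buffer, which is swept with threshold $\varepsilon2^k$ after each arrival. A non-empty buffer is closed when it has $\lceil\varepsilon M\rceil+1$ survivors, or when the clock reaches $2^{k+1}$. Its particles then form a *batch*, and a new buffer is opened. We apply lemma 3 to the survivors of the batch, with $T$ equal to the current clock value, and perform the steps as the clock reaches them.

*Epochs.* To keep the number of batches bounded, we occasionally pool them. The first epoch begins at $\tau=1$, before any particle is fed in. Suppose that an epoch begins at a clock value $T$, a power of 2. Call the particles fed in so far *old*, and let $\Phi_{\rm old}$ refer to their exact weights. By inequality (7), $\Phi_{\rm old}(T)\le M$. By telescoping, we can choose $a\in\{T\varepsilon^{-j}:0\le j<1/\varepsilon\}$ with

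$$\Phi_{\rm old}(a)-\Phi_{\rm old}(a/\varepsilon)\le\varepsilon M. \tag{8}$$

The old batches perform their steps up to clock value $a$ and are then suspended. When the clock reaches $a/\varepsilon$, we close the buffer as usual and pool the old batches, if any, into a single batch. Lemma 3 is applied afresh to its survivors, and the next epoch begins.

Each time $t$ involves finitely many resampling steps, which use only $x_1,\dots,x_t$. This is therefore an on-line algorithm.

### D.2. Proof of part (a)

*Number of batches.* Suppose that a buffer fills while $2^k\le\tau<2^{k+1}$. By lemma 1 its exact weights contribute at least $\varepsilon M$ to $\Phi_x(\varepsilon2^k)$, and hence at least $\varepsilon^2M/2$ to $\Phi_x(2^{k+1})$. By inequality (7), at most $2\varepsilon^{-2}+1$ buffers are closed for each $k$.

An epoch lasts for at most $J/\varepsilon$ doublings of the clock. A batch formed during one epoch is pooled by the end of the next. Thus the range in lemma 3 suffices, and there are never more than $C'=1+D(2\varepsilon^{-2}+1)$ batches. At most one of them was formed by pooling.

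*Error.* Each batch is a run of consecutive particles whose total is exact, so we can treat batches separately. We claim that a batch formed at clock value $T$ starts with weights $v$ satisfying

$$\Delta(v,x)\le\varepsilon T \tag{9}$$

on its run. Given inequality (9), lemma 3 bounds its error at a later clock value $\tau$ by $(c+4\varepsilon)\tau$.

For a closed buffer, inequality (9) follows from lemma 1. For a pooled batch, the constituents have not changed since clock value $a=\varepsilon T$. By induction their errors are at most $(c+4\varepsilon)a\le\varepsilon T$, which proves the claim. The open buffer has error at most $\varepsilon\tau$. This gives the first bound in expression (6).

*Number of particles.* We prove the second bound at every clock value, by induction over epochs. We may then assume that each batch starts with at most $2M$ survivors.

For a closed buffer, $\Phi_v(s)=\Phi_x(s)$ on its run for all $s\ge T$, by lemma 1. For the pooled batch, inequality (9) gives $v_i\le x_i+2\varepsilon T$ for each survivor, so $\Phi_v(s)\le\Phi_x(s)+4\varepsilon M$ for $s\ge T$.

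Apply lemma 3 at $\tau$ to the running batches and at $a$ to the suspended ones. By inequality (8), suspension adds at most $\varepsilon M$ to the resulting bound. The buffer holds at most $\varepsilon M+2$ particles. By inequality (7), the total is at most

$$M+6\varepsilon M+2+C'C(2M)^{3/4}.$$

For large $M$ this is at most $(1+7\varepsilon)M\le2M$. This completes the induction and proves expression (6).

Finally, run the algorithm with $M'=\lceil(1+6\varepsilon)M\rceil$ in place of $M$. By expression (1), and because $6c>4$,

$$\mathrm{mKSD}_t\le\frac{c+4\varepsilon}{1+6\varepsilon}\,\alpha_t(M)\le c\,\alpha_t(M).$$

It keeps at most $(1+7\varepsilon)M'$ particles, and $\varepsilon$ can be taken arbitrarily small. ∎

### D.3. Proof of part (b)

We use the argument of de Bruijn and Erdős (1949). Let $\varepsilon<\frac12$ and $r=\lfloor\varepsilon M\rfloor$. Suppose that an algorithm keeps at most $M+r$ particles and has $\mathrm{mKSD}_t\le\kappa\,\alpha_t(M)$, where $\kappa\le1$.

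Give it $n>M$ weights equal to $1/n$, followed by $M-1$ weights equal to 3. For $1\le m\le M$, at time $n+M-m$ we have $\tau=1/m$. No particle of weight 3 can then have been discarded, so at most $m+r$ of the first $n$ particles survive.

Fix a realization and place particle $i$ at $i/n$, for $1\le i<n$. List these points in reverse order of removal, with those never removed first. The first $k-1$ points cut $[0,1]$ into $k$ intervals, and we let $\ell_k$ be the greatest of their lengths. If $k=m+r+1$, these points include all those that survive at time $n+M-m$. Hence

$$\ell_k\le\frac{2\kappa}{k-r-1}+\frac1n\qquad(r+2\le k\le M).$$

Put $k_0=\lfloor M/2\rfloor$. Adding $j-1$ points to the partition into $k_0$ intervals leaves one of its $j$ longest intervals intact. Its $j$th longest interval therefore has length at most $\ell_{k_0+j-1}$, and so $\sum_{k=k_0}^{2k_0-1}\ell_k\ge1$.

If such algorithms exist for arbitrarily large $M$, we may let $n\to\infty$ and then $M\to\infty$ to obtain

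$$2\kappa\log\frac{1-\varepsilon}{1/2-\varepsilon}\ge1 .$$

For $\kappa<1/\log4$ this is false when $\varepsilon$ is small. ∎

## Appendix E: Proof of theorem 4

### E.1. Upper bound

The schedule is a blocked version of the geometric schedules used in checkpointing (Bringmann *et al.*, 2013; Bar-On *et al.*, 2018). Fix $\varepsilon=2^{-J}$, $P=\varepsilon^{-2}$ and $\delta>0$. Leave the first particle untouched and put $s_k=2^{k/P}x_1$.

Cut later particles into pieces, fed in one at a time, so that the running total $X$ visits every $s_k$. Adding up the weights of the pieces of each particle preserves unbiasedness, and increases neither the error nor the number of survivors. It therefore suffices to treat the pieces. Batch $k$ consists of those that take $X$ from $s_{k-1}$ to $s_k$. Its total is at most $s_{k-1}/P$, and also at most $s_k(\log2)/P$. It passes through three stages.

(a) While it fills, sweep it with threshold $\varepsilon\delta s_{k-1}$. By lemma 1 it has at most $\varepsilon/\delta+1$ survivors and error at most $\varepsilon\delta s_{k-1}$.

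(b) When $X=s_k$, start the construction of Appendix C.1 on its survivors with $g_0=2\varepsilon\delta s_k$, and double $J$ times. Double again when $X=2^js_k$, for $j=1,\dots,J+2$. Use independent fair signs.

(c) When $X=2^{J+3}s_k$, append its survivors to an archive, which is maintained by DR with $\lceil\varepsilon/\delta\rceil$ particles.

In stage (b), when $2^js_k\le X<2^{j+1}s_k$, the spacing is $2^{j+1}\delta s_k$. By lemma 2 the error of the batch, including that from stage (a), is at most $(1+3\varepsilon)\delta2^js_k\le(1+3\varepsilon)\delta X$. Its number of survivors is at most

$$\frac{\log2}{2^{j+1}\delta P}+4(2J+3).$$

For each $j\in\{0,\dots,J+2\}$ there are at most $P$ such batches.

A batch enters the archive with error at most $(1+3\varepsilon)\delta X/2$. The archive has total weight at most $\varepsilon X/8$. The proof of theorem 2 holds for each realization of its input, so by expression (1) DR adds error at most $\delta X/2$.

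Thus $\mathrm{mKSD}_t\le(1+3\varepsilon)\delta$ for all $t$, with at most $(\log2+2\varepsilon)/\delta+C''$ particles, where $C''$ depends only on $\varepsilon$. Take $\delta=(\log2+2\varepsilon)/(M-C'')$. Letting $M\to\infty$ and then $\varepsilon\to0$ gives $\limsup M\,R(M)\le\log2$.

### E.2. Lower bound

This corresponds to the checkpointing bound of Bar-On *et al.* (2018), and we give a direct proof for our setting. Define $\psi(z)=z\log4$ for $0\le z\le1$, and $\psi(z)=\log(4z)$ for $z\ge1$. With $\log_+=\max(0,\log)$, we claim that

$$\psi(y)+\psi(z)-\psi(y+z)\le\log_+(y+z). \tag{10}$$

Both sides vanish if $y+z\le1$. Otherwise take $y\le z$. We need $\exp\{\psi(y)+\psi(z)\}\le4(y+z)^2$, and we use $2^s\le1+s$ on $[0,1]$.

- If $z\le1$, apply this with $s=y+z-1$.
- If $y\le1\le z$, then $4^yz\le(1+y)^2z\le(y+z)^2$, the last difference being $(z-1)(z-y^2)$.
- If $y\ge1$, the claim is $4yz\le(y+z)^2$.

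Suppose that on the stream $x_i=1$ an algorithm keeps at most $M$ particles and has $\mathrm{mKSD}_t\le\delta$ for all $t$, where $0<\delta\le1$. Fix a realization. Let $r_i\ge i$ be the time at which particle $i$ is discarded, with $r_i=\infty$ if it never is. For every integer $b$,

$$M(1+\log b)\ge\sum_{t<b}\frac{\|W_t\|_0}{t}\ge\sum_{i<b}\log\frac{\min(r_i,b)}{i}. \tag{11}$$

Fix $\varepsilon\in(0,1)$ and put $u_k=\lceil(1+\varepsilon)^k\rceil$. Consider any $k$ with $1/(\varepsilon\delta)\le u_k<u_{k+1}\le\delta b$. The integers cut $[u_k,u_{k+1}]$ into unit intervals. Delete the interior integers in increasing order of $r_i$, breaking ties arbitrarily.

Deleting $i$ joins two intervals into one, of length $G_i$ say. If $r_i$ is finite, the $G_i-1$ interior particles of this interval have all been discarded by time $r_i$. So in all cases

$$G_i\le2\delta r_i+1\le(2+\varepsilon)\delta r_i .$$

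Put $\lambda=(2+\varepsilon)\delta u_{k+1}\ge1$. Then $r_i/i\ge G_i/\lambda$, and also $b/i\ge1/\delta\ge G_i/\lambda$. The $i$th term on the right of inequality (11) is therefore at least $\log_+(G_i/\lambda)$.

Apply inequality (10) at each deletion, with lengths divided by $\lambda$, and sum. With $z_k=(u_{k+1}-u_k)/\lambda\le1/\delta$, the interior particles contribute at least

$$z_k\log4-\psi(z_k)\ge z_k\log4-\log(4/\delta).$$

As $k\to\infty$, $z_k\to\varepsilon/\{(1+\varepsilon)(2+\varepsilon)\delta\}$. The number of admissible $k$ is asymptotic to $\log b/\log(1+\varepsilon)$, and $\log(1+\varepsilon)\le\varepsilon$. All terms in inequality (11) are non-negative. Dividing it by $\log b$ and letting $b\to\infty$ gives

$$M\delta\ge\frac{\log4}{(1+\varepsilon)(2+\varepsilon)}-\frac{\delta\log(4/\delta)}{\varepsilon}.$$

If $\delta=\kappa/M$ is attainable for arbitrarily large $M$, then letting $M\to\infty$ and $\varepsilon\to0$ gives $\kappa\ge\log2$. Hence $\liminf M\,R(M)\ge\log2$. ∎
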